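\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RQ}{\mathcal{R}_q}
\newcommand{\KR}{K_{\mathbb{R}}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Sub}{\mathcal{M}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Cm}{C_{\mathrm{marg}}}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Sol}{Sol}

\begin{document}
\title{Asymptotic Capacity of the RLWE/MLWE Channel for Fixed Error Distributions and Moderate Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
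\maketitle

\begin{abstract}
Encryption followed by decryption in a Ring or Module Learning with Errors (RLWE/MLWE) scheme acts as an additive channel whose noise coefficients are dependent. Maringer, Puchinger and Wachter-Zeh bounded its capacity from below using the distribution of one coefficient. We determine the capacity up to $o(n)$ as the ring degree $n$, a power of two, grows. The module rank $l$ and the error distribution $\chi$ are fixed, and $\chi$ is symmetric with finite support containing $0$ and $1$. Without compression, with the full input alphabet and for any modulus $q\to\infty$, the capacity is $n\log q-(4l+1)nH(\chi)+o(n)$. For $q\geq\sqrt n$ this exceeds the single-coefficient bound by at least $\frac12n\log n-O(n)$. In the same setting we prove a strong converse and find the exponent of the smallest decryption failure rate on an interval of rates below capacity, without assuming independent coefficient failures. In the usual model of compression noise, with bounded compression of the first ciphertext component, the capacity result extends to compression steps $o(\min\{q,\sqrt n\})$ in the second. It also covers equally spaced alphabets whose spacing is much larger or much smaller than that step. For steps much larger than $\sqrt n$, the single-coefficient bound is tight up to $o(n)$. Decoding complexity is unrestricted throughout.
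\end{abstract}

\begin{IEEEkeywords}
Ring/Module LWE, RLWE/MLWE channel, channel capacity, strong converse, reverse Minkowski theorem
\end{IEEEkeywords}

\section{Introduction}
Lattice-based encryption is the main replacement for public key schemes that a quantum computer could break. Efficient constructions such as Kyber and NewHope rest on the \emph{Ring} and \emph{Module Learning with Errors} (RLWE/MLWE) problems \cite{LPR,LS}. Their receiver recovers the encoded message plus a noise polynomial, which is a sum of products of short secret polynomials. This noise limits both the length of the message and the attainable \emph{decryption failure rate} (DFR).

Maringer, Puchinger and Wachter-Zeh \cite{MPW} named the resulting channel the \emph{RLWE/MLWE channel} and began the study of its capacity $C$. They proved $C\geq\Cm$, where $\Cm$ is the capacity of the \emph{marginalized channel}, in which the $n$ noise coefficients are replaced by independent copies. Later work developed codes and quantizers for the channel \cite{Boch,LiuSak1}. The marginalized channel was used in \cite{MW} to shorten Kyber ciphertexts. The coefficients are not independent, however, and this can change the DFR considerably \cite{DVV,Primer}. In \cite{LiuSak2} the dependence is avoided by modifying the scheme. Rate limits for constructions from lattice codes and quantizers are given in \cite{MS}. We are not aware of earlier matching upper and lower bounds on $C$. The obstacle is that they require the joint entropy of all noise coefficients.

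In this work we compute that entropy up to $o(n)$, for power-of-two $n\to\infty$, a fixed rank $l$ and a fixed error distribution $\chi$ such as the centered binomial. The precise assumptions are in Section~\ref{sec:channel}. Without compression the noise $Z$ is a function of $4l+1$ polynomials sampled from $\chi$, so $H(Z)\leq(4l+1)nH(\chi)$. We show that this elementary bound is tight whenever $q\to\infty$. Multiplying the polynomials, adding the products and reducing modulo $q$ destroys only $o(n)$ of their entropy. For the full input alphabet this gives
\begin{equation*}
C=n\log q-(4l+1)nH(\chi)+o(n)\enspace.
\end{equation*}
The marginalized channel can be far from this. For example, take no compression, $q\to\infty$ and $q=o(\sqrt n)$. Then $\Cm=o(n)$, yet the standard alphabet $\{0,\lfloor q/2\rfloor\}$ carries $1-o(1)$ bits per coefficient.

The main step is Theorem~\ref{th:products}, which applies to arbitrary independent sources of polynomials with bounded coefficients. Two samples with the same noise give a short solution of a linear equation over the ring. If the equation has exponentially many short solutions, then its coefficients satisfy an approximate linear relation of bounded height. We prove that such relations admit only $e^{o(n)}$ values for one coefficient once the others are fixed. Each degree of freedom gained in the solutions is therefore lost in the equation.

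We use the method of the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RSD}, together with canonical sublattices \cite{Grayson}. Divisor bounds in number fields were applied to product sets by Chang \cite{Chang}. Integers of bounded height in cyclotomic fields of growing degree were counted by Harris and Yin \cite{HY}.

Our results are asymptotic and give no efficient decoder. They do not determine the capacity at the concrete parameters of Kyber or NewHope.

Section~\ref{sec:prelim} collects the algebraic and geometric tools, and Section~\ref{sec:channel} defines the channel. Section~\ref{sec:noise} proves the result on sums of products. In Section~\ref{sec:it} we derive the capacity and the strong converse, and we compare $C$ with $\Cm$. Section~\ref{sec:dfr} treats the optimal DFR, and Section~\ref{sec:conclusion} lists the cases left open.

\section{Preliminaries}\label{sec:prelim}
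\subsection{Notation}
Logarithms are natural. The degree $n\geq2$ is a power of two, and asymptotic notation refers to $n\to\infty$. Bold letters denote vectors or matrices of polynomials. Polynomials are identified with their coefficient vectors, whose Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A discrete random variable $W$ has probability mass function $P_W$, and we put $P^*(W):=\max_zP_W(z)$.

\subsection{The Ring $\R$}
Let $\R:=\mathbb Z[x]/(x^n+1)$ and $\RQ:=\R/q\R$. The ring $\R$ is the ring of integers of the field $K:=\mathbb Q[x]/(x^n+1)$, which lies in $\KR:=\mathbb R[x]/(x^n+1)$. The symbol $\sigma$ ranges over the $n$ evaluations at the complex roots of $x^n+1$. Parseval's identity reads $\|z\|^2=\frac1n\sum_\sigma|\sigma z|^2$. Hence a $k\times r$ matrix $\bm F$ over $\KR$ multiplies $rn$-dimensional volume by
\begin{equation}\label{eq:volume}
\prod_\sigma\det\big((\sigma\bm F)^*(\sigma\bm F)\big)^{1/2}\enspace.
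\end{equation}

A non-zero ideal $\fd\subseteq\R$ has norm $\N\fd:=|\R/\fd|$, and $\fd^{-1}$ is a lattice of determinant $1/\N\fd$. The exponent of a prime ideal $\fp$ in $\fd$ is $v_\fp(\fd)$. We use two facts.
\begin{itemize}
\item[(F1)] At most $e^{3n}$ ideals have norm at most $e^n$. Indeed, their number is at most $e^{2n}\zeta_K(2)\leq e^{2n}\zeta(2)^n$.
\item[(F2)] An ideal of norm $e^{O(n)}$ has $e^{o(n)}$ divisors. Indeed, the unique prime above $2$ has exponent $O(n)$. Modulo any other prime, $x$ has order $2n$, so that prime has norm greater than $2n$. The other exponents therefore sum to $O(n/\log n)$.
\end{itemize}

The \emph{denominator} of $\bm v\in K^k$ is the ideal $\den\bm v:=\{c\in\R:c\bm v\in\R^k\}$. For $\bm v\in\KR^k$ let
\begin{equation*}
\mu(\bm v):=\frac1n\sum_\sigma\log\max\{1,|\sigma v_1|,\dots,|\sigma v_k|\}\enspace.
\end{equation*}
The triangle inequality and Jensen's inequality give
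\begin{align}
\mu\Big(\sum_{i=1}^t\pm\bm v_i\Big)&\leq\sum_{i=1}^t\mu(\bm v_i)+\log t\enspace,\label{eq:musum}\\
\mu(z)&\leq\tfrac12\log(1+\|z\|^2)\enspace.\label{eq:jensen}
\end{align}
The absolute logarithmic Weil height of $z\in K$ is $\hgt(z)=\frac1n\log\N\den z+\mu(z)$. It satisfies $\hgt(z/z')\leq\hgt(z)+\hgt(z')$ for $z'\neq0$.

\subsection{Short lattice vectors}
Ranks of lattices are taken over $\mathbb Z$, sublattices may have any rank, and $\det\{0\}:=1$. For a primitive sublattice $\Sub\subseteq\Lat$, the quotient $\Lat/\Sub$ is the projection of $\Lat$ orthogonal to $\Sub$.

We need a reverse Minkowski bound that loses no logarithmic factor at radii of order $\sqrt d$. It follows from the method of \cite{RSD} and a theorem of Pisier \cite{Pisier}. The appendix contains a proof. For recent related bounds see \cite{LRR}.

\begin{Lemma}\label{lem:rm}
For every $\varepsilon>0$ there is a constant $\kappa=\kappa(\varepsilon)$ with the following property. If all sublattices of a lattice of rank $d$ have determinant at least $1$, then for every $\varrho>0$ it has at most $\exp(\varepsilon d+\kappa\varrho^2)$ points of norm at most $\varrho$.
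\end{Lemma}

\begin{Lemma}\label{lem:module}
Let $\Lat\subset\KR^k$ be a lattice that is an $\R$-module, and let $G>0$. There is a primitive $\R$-submodule $\Sub$ with $\det\Sub\leq G^{\rk\Sub}$ such that, for all $\varepsilon,\varrho>0$, the points of $\Lat$ of norm at most $\varrho$ lie in at most
\begin{equation*}
\exp\big(\varepsilon\rk\Lat+\kappa(\varepsilon)\varrho^2/G^2\big)
\end{equation*}
cosets of $\Sub$.
\end{Lemma}
\begin{IEEEproof}
Minimize $\det\Sub/G^{\rk\Sub}$ over all sublattices. The minimum is attained and is at most $1$, and every minimizer is primitive. By the standard inequality \cite{Grayson}
\begin{equation*}
\det(\Sub\cap\Sub')\det(\Sub+\Sub')\leq\det\Sub\det\Sub'\enspace,
\end{equation*}
the sum of two minimizers is a minimizer. So there is a unique largest one, $\Sub$. Multiplication by $x$ is an isometry of $\Lat$ and thus preserves $\Sub$, which makes $\Sub$ an $\R$-module. By minimality, every sublattice of rank $j$ in $\Lat/\Sub$ has determinant at least $G^j$. Projection does not increase norms, so Lemma~\ref{lem:rm} for $G^{-1}(\Lat/\Sub)$ gives the claim.
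\end{IEEEproof}

\section{The RLWE/MLWE channel}\label{sec:channel}
\subsection{Channel Model}
We use the scheme and the channel of \cite{MPW}. The public key is $(\bm A,\bm A\bm s+\bm e)$ with $\bm A$ uniform on $\RQ^{l\times l}$. An encoded message $X\in\RQ$ is encrypted as
\begin{equation*}
\bm u=\bm A^T\bm s'+\bm e',\qquad v=(\bm A\bm s+\bm e)^T\bm s'+e''+X\enspace.
\end{equation*}
All coefficients of $\bm s,\bm e,\bm s',\bm e'\in\R^l$ and $e''\in\R$ are independent samples from $\chi$. The case $l=1$ is RLWE.

The coefficients of $\bm u$ and $v$ may be compressed to $d_u$ and $d_v$ bits. Compression with step $\Delta=q/2^d\geq1$, followed by decompression, maps $z$ to $\lceil\Delta\lceil z/\Delta\rfloor\rfloor\bmod q$. Call the resulting errors $\bm c_u$ and $c_v$. The receiver obtains $Y=X+Z$ in $\RQ$, where
\begin{equation}\label{eq:noise}
Z=\bm e^T\bm s'-\bm s^T(\bm e'+\bm c_u)+e''+c_v\enspace.
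\end{equation}

As in \cite{MPW}, the compression errors are modelled as those of a uniform ciphertext. Their coefficients are independent of each other and of all other variables, with distributions $\rho_u$ and $\rho_v$. This is part of the definition of the channel. Without compression, \eqref{eq:noise} involves no modelling assumption.

From now on $\Delta:=q/2^{d_v}$, with $\Delta:=1$ if $v$ is not compressed. There are at most $q/\Delta$ decompressed values, so
\begin{equation}\label{eq:rho}
\max_z\rho_v(z)\leq1/\Delta,\qquad\|c_v\|_\infty\leq(\Delta+1)/2\enspace.
\end{equation}

The input alphabet is $\mathcal X:=\{\lfloor jq/Q\rfloor:0\leq j<Q\}$, where $2\leq Q\leq q$. All polynomials in \eqref{eq:noise} are sampled afresh for each block. The capacities per block of the channel and of its marginalized version are
\begin{equation*}
C:=\max_{P_X}I(X;Y),\qquad\Cm:=n\max_{P_{X_1}}I(X_1;Y_1)\enspace,
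\end{equation*}
with $X\in\mathcal X^n$ and $X_1\in\mathcal X$. A \emph{code} maps $M$ messages into a single block $\mathcal X^n$ and has an arbitrary decoder acting on $Y$. Its DFR is averaged over the noise and a uniform message.

\subsection{Assumptions on the parameters}\label{subsec:assumptions}
The following assumptions apply to every statement about the channel.
\begin{itemize}
\item The rank $l$ and the distribution $\chi$ on $\mathbb Z$ are fixed.
\item $\chi$ is symmetric, and its support is finite and contains $0$ and $1$.
\item The compression step of $\bm u$ is bounded.
\end{itemize}
The parameters $q,Q,d_u,d_v$ may depend on $n$, and $q$ need not be prime. We define
\begin{equation}\label{eq:H0}
H_0:=3lH(\chi)+lH(\chi*\rho_u)+H(\chi*\rho_v)\enspace.
\end{equation}
Without compression $H_0=(4l+1)H(\chi)$. In general \eqref{eq:rho} gives
\begin{equation}\label{eq:H0size}
\log\Delta\leq H_0\leq\log\Delta+O(1)\enspace.
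\end{equation}

\section{Analysis of the noise}\label{sec:noise}
In this section we fix an integer $\beta\geq1$ and put $\Sh:=\{z\in\R:\|z\|_\infty\leq\beta\}$. We also fix positive real sequences $\Delta=\Delta(n)$ and $p=p(n)$ with
\begin{equation}\label{eq:regime}
1\leq\Delta=o\big(\min\{p,\sqrt n\}\big)\enspace.
\end{equation}
Later $p$ will be $q$ or $q/Q$. The $o(n)$ terms depend only on the fixed constants and sequences. In particular, they are uniform in all polynomials, ideals and distributions.

\subsection{Small elements with a given denominator}
The next proof groups elements by the sizes of their conjugates. This grouping also appears in \cite{HY}, where it leads to an exponential bound for odd prime power conductors.

\begin{Lemma}\label{lem:small}
Fix $h>0$ and a positive sequence $\lambda=o(\sqrt n)$. If $\N\fd\leq e^{hn}$, then at most $e^{o(n)}$ elements $z\in\fd^{-1}$ satisfy $\mu(z/\lambda)\leq h$.
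\end{Lemma}
\begin{IEEEproof}
Put $\tau:=\frac12\log(\sqrt n/\lambda)$, which tends to infinity. Assign to $z$ the non-negative integers
\begin{equation*}
k_\sigma:=\big\lfloor\tau^{-1}\log\max\{1,|\sigma z|/\lambda\}\big\rfloor\enspace.
\end{equation*}
Their sum is at most $hn/\tau=o(n)$, so only $\binom{n+o(n)}{n}=e^{o(n)}$ patterns $(k_\sigma)$ occur.

Fix a pattern. It is invariant under complex conjugation, so some $f\in\KR$ satisfies $\sigma f=e^{-\tau k_\sigma}$ for all $\sigma$. Every $z$ with this pattern has $\|fz\|\leq\lambda e^\tau=\sqrt ne^{-\tau}$. By \eqref{eq:volume}, the lattice $\Lat:=f\fd^{-1}$ has determinant at least $e^{-2hn}$.

Apply Lemma~\ref{lem:module} with $G=e^{-3h}$. Since $K$ is a field, the only primitive submodules of $\Lat$ are $\{0\}$ and $\Lat$. The second is excluded by $\det\Lat>G^n$. The number of $z$ with the given pattern is thus at most $\exp(\varepsilon n+\kappa(\varepsilon)e^{6h-2\tau}n)$ for every $\varepsilon>0$.
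\end{IEEEproof}

\subsection{Approximate relations of bounded height}
\begin{Definition}\label{def:cost}
Let $k\geq0$, $\bm a\in\R^k$ and $y\in\R$. A \emph{relation} is a vector $\bm r=(\bm\alpha,w)\in K^k\times K$. Its cost is
\begin{equation*}
\cost(\bm r;\bm a,y):=\frac{\log\N\den\bm r}{n}+\mu\Big(\bm\alpha,\frac{y+\bm\alpha^T\bm a+pw}{\Delta}\Big).
\end{equation*}
We write $\Dep_h(\bm a)$ for the set of all $y\in\Sh$ that have a relation with $\cost(\bm r;\bm a,y)\leq h$.
\end{Definition}

The denominator of a sum divides the product of the denominators. Together with \eqref{eq:musum}, this gives for $t$ summands with matching signs
\begin{equation}\label{eq:costsum}
\cost\Big(\sum_i\pm\bm r_i;\bm a,\sum_i\pm y_i\Big)\leq\sum_i\cost(\bm r_i;\bm a,y_i)+\log t.
\end{equation}
Given $\bm a$ and $h$, choose for each $y\in\Dep_h(\bm a)$ one relation $\bm r(y)$ of cost at most $h$. Put $\fd(y):=\den\bm r(y)$, so that $\N\fd(y)\leq e^{hn}$.

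\begin{Lemma}\label{lem:fiber}
For fixed $k$ and $h$, each ideal $\fd$ equals $\fd(y)$ for at most $e^{o(n)}$ elements $y\in\Dep_h(\bm a)$.
\end{Lemma}
\begin{IEEEproof}
Among the $y$ with $\fd(y)=\fd$, we count the values of $\bm\alpha$, then those of $w$, then those of $y$. Each entry of $\bm\alpha$ lies in $\fd^{-1}$ and satisfies $\mu(\alpha_j)\leq h$. Lemma~\ref{lem:small} with $\lambda=1$ leaves $e^{o(n)}$ values of $\bm\alpha$.

Let $y$ and $y'$ have relations $(\bm\alpha,w)$ and $(\bm\alpha,w')$, and put $z:=y-y'+p(w-w')$. By \eqref{eq:musum}, $\mu(z/\Delta)\leq2h+1$. For large $n$ we have $\Delta\leq\sqrt n$, so also $\mu(z/\sqrt n)\leq2h+1$. By \eqref{eq:jensen}, $\mu((y-y')/\sqrt n)\leq\frac12\log(1+4\beta^2)$. Hence
\begin{equation*}
\mu\big(p(w-w')/\sqrt n\big)=O(1)\enspace.
\end{equation*}
Here $w-w'\in\fd^{-1}$, and $p\to\infty$ by \eqref{eq:regime}. Lemma~\ref{lem:small} with $\lambda=\sqrt n/p$ leaves $e^{o(n)}$ values of $w$ for each $\bm\alpha$.

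Finally, if also $w=w'$, then $z=y-y'\in\R$. Lemma~\ref{lem:small} with $\lambda=\Delta$ leaves $e^{o(n)}$ values of $y$ for each $(\bm\alpha,w)$.
\end{IEEEproof}

A union bound over all ideals of norm at most $e^{hn}$ would lose an exponential factor. We argue by addition instead. Sums of $t$ elements of $\Sh$ take at most $(2t\beta+1)^n$ values. If many denominators occurred, then such a sum would reveal too much about its summands.

\begin{Lemma}\label{lem:few}
For fixed $k\geq0$ and $h\geq1$,
\begin{equation*}
\max_{\bm a\in\R^k}|\Dep_h(\bm a)|\leq e^{o(n)}\enspace.
\end{equation*}
\end{Lemma}
\begin{IEEEproof}
We use induction on $k$, for all $h$ simultaneously. Fix an integer $t\geq2$ and put $h':=2th+\log(2t)$. It suffices to show
\begin{equation}\label{eq:goal}
\frac1n\log|\Dep_h(\bm a)|\leq\frac{\log(2t\beta+1)+3}{t}+o(1)
\end{equation}
uniformly in $\bm a$, because $t$ can then be taken arbitrarily large.

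\emph{Case 1: some $\bm r^0=(\bm\alpha^0,w^0)\neq\bm0$ has $\cost(\bm r^0;\bm a,0)\leq h'$.}
Suppose that $\bm\alpha^0=\bm0$. Then $w^0\den w^0$ is a non-zero integral ideal, so $\N(\den w^0)\prod_\sigma|\sigma w^0|\geq1$. The cost is then at least $\log(p/\Delta)$, which exceeds $h'$ for large $n$. Thus $\alpha^0_j\neq0$ for some $j$. In particular, Case 1 does not occur for $k=0$.

Let $y\in\Dep_h(\bm a)$ and $\bm r(y)=(\bm\alpha,w)$. The element $z:=\alpha_j/\alpha_j^0$ has $\hgt(z)\leq h+h'$, and Definition~\ref{def:cost} gives $\cost(z\bm r^0;\bm a,0)\leq\hgt(z)+h'$. By \eqref{eq:costsum}, $\bm r(y)-z\bm r^0$ is a relation for $y$ of cost at most $h'':=2h+2h'+1$. Its $j$-th entry is zero. Hence $\Dep_h(\bm a)\subseteq\Dep_{h''}(\tilde{\bm a})$, where $\tilde{\bm a}$ is $\bm a$ without its $j$-th entry. The induction hypothesis gives \eqref{eq:goal}.

\emph{Case 2: there is no such $\bm r^0$.}
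Let $y_i,y_i'\in\Dep_h(\bm a)$ satisfy $\sum_{i=1}^ty_i=\sum_{i=1}^ty_i'$. By \eqref{eq:costsum}, the relation $\sum_i\bm r(y_i)-\sum_i\bm r(y_i')$ has cost at most $h'$ for $y=0$, so it vanishes. The sum $\sum_iy_i$ therefore determines the ideal
\begin{equation*}
\mathfrak D:=\den\big(\bm r(y_1)+\dots+\bm r(y_t)\big),\qquad\N\mathfrak D\leq e^{thn}\enspace.
\end{equation*}

Now let $y_1,\dots,y_t$ be independent and uniform on $\Dep_h(\bm a)$, and write $\fd_i:=\fd(y_i)$. For a prime $\fp$ and $j\geq1$, let $\pi(\fp,j)$ be the probability that $\fp^j$ divides $\fd_1$. Then
\begin{equation}\label{eq:primes}
\sum_{\fp,j}\pi(\fp,j)\log\N\fp=\mathbb E\log\N\fd_1\leq hn\enspace.
\end{equation}
Put $\eta:=1/(t^2h)$. We collect the frequent prime powers in a fixed ideal $\mathfrak f$ and the remaining common factors in a random ideal $\mathfrak c$:
\begin{align*}
v_\fp(\mathfrak f)&:=|\{j\geq1:\pi(\fp,j)\geq\eta\}|\enspace,\\
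v_\fp(\mathfrak c)&:=\sum_{i<i'}\big(\min\{v_\fp(\fd_i),v_\fp(\fd_{i'})\}-v_\fp(\mathfrak f)\big)_+\enspace.
\end{align*}
By \eqref{eq:primes}, $\log\N\mathfrak f\leq hn/\eta$. As $\pi(\fp,j)$ is non-increasing in $j$, independence and \eqref{eq:primes} give
\begin{equation*}
\mathbb E\log\N\mathfrak c=\binom t2\sum_{\pi(\fp,j)<\eta}\pi(\fp,j)^2\log\N\fp\leq\frac n2\enspace.
\end{equation*}
So at least half of all tuples $(y_1,\dots,y_t)$ have $\N\mathfrak c\leq e^n$. Call these tuples good.

Every $\fd_i$ divides $\mathfrak D\mathfrak f\mathfrak c$. To see this, fix $\fp$. If $v_\fp(\fd_i)\leq v_\fp(\fd_{i'})$ for some $i'\neq i$, then $v_\fp(\fd_i)\leq v_\fp(\mathfrak f\mathfrak c)$ by definition. Otherwise some entry of $\bm r(y_i)$ has valuation $-v_\fp(\fd_i)$, while the same entry of every other summand has larger valuation. No cancellation is possible, and $v_\fp(\mathfrak D)\geq v_\fp(\fd_i)$.

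We count the good tuples. There are at most $(2t\beta+1)^n$ choices for $\sum_iy_i$, which fixes $\mathfrak D$. By (F1) there are at most $e^{3n}$ choices for $\mathfrak c$. The ideal $\mathfrak D\mathfrak f\mathfrak c$ has norm $e^{O(n)}$, so (F2) leaves $e^{o(n)}$ choices for $\fd_1,\dots,\fd_t$. Lemma~\ref{lem:fiber} then leaves $e^{o(n)}$ choices for the tuple. Consequently
\begin{equation*}
\tfrac12|\Dep_h(\bm a)|^t\leq(2t\beta+1)^ne^{3n+o(n)}\enspace,
\end{equation*}
which gives \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Short solutions of a linear equation}
For $\bm a\in\Sh^k$, let $\Sol(\bm a)$ be the set of all $\bm b\in\Sh^k$ such that every coefficient of $\bm a^T\bm b$ is within $2\beta\Delta$ of $p\mathbb Z$. Let
\begin{equation*}
I_h(\bm a):=\{i:a_i\in\Dep_h(a_1,\dots,a_{i-1})\}\enspace.
\end{equation*}

\begin{Lemma}\label{lem:solutions}
For all $k\geq1$ and $\varepsilon>0$ there is a constant $h\geq1$ such that the following holds for large $n$ and every $\bm a\in\Sh^k$. At most $e^{\varepsilon n}$ vectors in $\Sol(\bm a)$ take any prescribed values at the positions in $I_h(\bm a)$.
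\end{Lemma}
\begin{IEEEproof}
Number the coordinates of $\KR^{k+1}$ by $0,\dots,k$ and define
\begin{equation*}
\Phi(w,\bm b):=\Big(\frac{pw+\bm a^T\bm b}{\Delta},\bm b\Big),\qquad\Lat:=\Phi(\R^{k+1})\enspace.
\end{equation*}
For each $\bm b\in\Sol(\bm a)$ there is a $w\in\R$ with $\|\Phi(w,\bm b)\|^2\leq(k+4)\beta^2n$. Apply Lemma~\ref{lem:module} with $\varepsilon/(2k+2)$ in place of $\varepsilon$ and with a large constant $G=G(k,\beta,\varepsilon)\geq3$. These points then lie in at most $e^{\varepsilon n}$ cosets of a primitive submodule $\Sub$ with
\begin{equation}\label{eq:detM}
\det\Sub\leq e^{hn},\qquad h:=(k+1)\log G\enspace.
\end{equation}
We have $\Sub=\Phi(V\cap\R^{k+1})$ for a $K$-subspace $V\subseteq K^{k+1}$. If $V=\{0\}$ we are done, so assume otherwise.

Suppose that $(1,\bm0)\in V$. The projection of $\Sub$ onto the coordinates $1,\dots,k$ then has kernel $(p/\Delta)\R\times\{\bm0\}$. Its image is a sublattice of $\mathbb Z^{kn}$ and has determinant at least $1$. Hence $\det\Sub\geq(p/\Delta)^n$, which contradicts \eqref{eq:detM} for large $n$.

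Take the reduced echelon basis $(\bm v_i)_{i\in J}$ of $V$ in which the pivot of each vector is its last non-zero entry. Thus $\bm v_i$ has entry $1$ at position $i$, and entry $0$ at all later positions and at the other positions in $J$. By the previous paragraph $0\notin J$. A vector of $V$ is determined by its entries in $J$. So each coset of $\Sub$ contributes at most one solution with prescribed entries in $J$, and it remains to prove $J\subseteq I_h(\bm a)$.

Let $\bm F$ be the matrix with columns $\Phi(\bm v_i)$, $i\in J$, and let
\begin{equation*}
\Lambda:=\Big\{\bm c\in\R^J:\sum_{i\in J}c_i\bm v_i\in\R^{k+1}\Big\}\enspace.
\end{equation*}
Then $\Sub=\bm F\Lambda$, and \eqref{eq:volume} gives
\begin{equation}\label{eq:detformula}
\det\Sub=[\R^J:\Lambda]\prod_\sigma\det\big((\sigma\bm F)^*(\sigma\bm F)\big)^{1/2}\enspace.
\end{equation}
Fix $i\in J$. The $i$-th coordinate embeds $\R/\den\bm v_i$ into $\R^J/\Lambda$, so the index is at least $\N\den\bm v_i$. The rows of $\sigma\bm F$ indexed by $J$ form an identity matrix. Each entry in another row is therefore a maximal minor up to sign. By the Cauchy--Binet formula, the factor for $\sigma$ in \eqref{eq:detformula} is at least $1$ and at least the magnitude of every entry of $\sigma\bm F$. With \eqref{eq:detM} we obtain
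\begin{equation*}
\tfrac1n\log\N\den\bm v_i+\mu(\Phi(\bm v_i))\leq h\enspace.
\end{equation*}
Write $\bm v_i=(w,\alpha_1,\dots,\alpha_{i-1},1,0,\dots,0)$. The left side equals $\cost((\bm\alpha,w);(a_1,\dots,a_{i-1}),a_i)$. Hence $i\in I_h(\bm a)$.
\end{IEEEproof}

\subsection{Sums of products}
We can now show that the min-entropies of independent sources essentially add up in a sum of products. The coefficients within one source may be dependent.

\begin{Theorem}\label{th:products}
Fix $m\geq1$, assume \eqref{eq:regime}, and let $q$ be a positive integer in $p\mathbb Z$. Let $a_1,b_1,\dots,a_m,b_m\in\Sh$ and $g\in\RQ$ be independent random polynomials, where all coefficients of $g$ are within $\beta\Delta$ of $p\mathbb Z$. Define
\begin{align*}
W&:=\sum_{j=1}^ma_jb_j+g\bmod q\enspace,\\
\Pi&:=P^*(g)\prod_{j=1}^mP^*(a_j)P^*(b_j)\enspace,
\end{align*}
and let $\pi_0:=\max_j\max\{P^*(a_j),P^*(b_j)\}$. Then every set $\mathcal Z\subseteq\RQ$ satisfies
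\begin{equation*}
\Pr(W\in\mathcal Z)\leq e^{o(n)}\Big(\pi_0+\sqrt{|\mathcal Z|\,\Pi}\Big)\enspace.
\end{equation*}
\end{Theorem}
\begin{IEEEproof}
After exchanging factors we may assume $P^*(b_j)\leq P^*(a_j)$ for all $j$. Fix $\varepsilon>0$ and take $h$ from Lemma~\ref{lem:solutions} with $k=2m$. By Lemma~\ref{lem:few}, all sets $\Dep_h(\cdot)$ with fewer than $2m$ arguments have at most $T=e^{o(n)}$ elements. Let $\mathcal G$ be the event that $I_h(a_1,\dots,a_m)$ is empty. By independence,
\begin{equation}\label{eq:generic}
\Pr(\mathcal G^c)\leq mT\pi_0\enspace.
\end{equation}

Mark an independent copy of all variables by primes, and put
\begin{align*}
\bm a&:=(a_1,\dots,a_m,a_1',\dots,a_m')\enspace,\\
\bm b&:=(b_1,\dots,b_m,-b_1',\dots,-b_m')\enspace.
\end{align*}
The equality $W=W'$ means $\bm a^T\bm b=g'-g$ in $\RQ$. It implies $\bm b\in\Sol(\bm a)$, and it determines $g'$ from the other variables. Thus
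\begin{equation*}
\Pr(\mathcal G,W=W')\leq P^*(g)\Pr(\mathcal G,\bm b\in\Sol(\bm a))\enspace.
\end{equation*}

On $\mathcal G$ we have $I_h(\bm a)=\{m+j:j\in J\}$ for some $J\subseteq\{1,\dots,m\}$. Revealing the entries of $\bm a$ in order shows that a given $J$ occurs with probability at most $\prod_{j\in J}(TP^*(a_j))$. Condition on such an $\bm a$ and on $(b_j')_{j\in J}$. By Lemma~\ref{lem:solutions}, the probability of $\bm b\in\Sol(\bm a)$ is then at most
\begin{equation*}
e^{\varepsilon n}\prod_{j=1}^mP^*(b_j)\prod_{j\notin J}P^*(b_j)\enspace.
\end{equation*}
Use $P^*(b_j)\leq P^*(a_j)$ in the last product and sum over $J$. This yields
\begin{equation*}
\Pr(\mathcal G,W=W')\leq e^{\varepsilon n}(1+T)^m\,\Pi\enspace.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{align*}
\Pr(\mathcal G,W\in\mathcal Z)^2&\leq|\mathcal Z|\sum_z\Pr(\mathcal G,W=z)^2\\
&\leq|\mathcal Z|\Pr(\mathcal G,W=W')\enspace.
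\end{align*}
Together with \eqref{eq:generic} this proves the theorem, since $\varepsilon$ was arbitrary.
\end{IEEEproof}

\section{Information-Theoretic Analysis of the RLWE/MLWE channel}\label{sec:it}
\subsection{Entropy of the noise and of the output}
We return to the channel and the assumptions of Section~\ref{sec:channel}.

\begin{Lemma}\label{lem:spectrum}
Let $\Delta=o(\min\{q,\sqrt n\})$, and consider either of the following cases.
\begin{enumerate}
\item $W=Z$ and $H_W:=H_0$.
\item $Q\Delta/q\to0$, $W=X+Z$ with $X$ uniform on $\mathcal X^n$, and $H_W:=H_0+\log Q$.
\end{enumerate}
Then $H(W)=nH_W-o(n)$. Moreover, for every $\delta>0$ there is a $c>0$ such that for large $n$
\begin{equation}\label{eq:spectrum}
\Pr\big(|\log P_W(W)+nH_W|>\delta n\big)\leq e^{-cn}\enspace.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:noise}, $W$ has the form in Theorem~\ref{th:products} with $m=2l$. The factors are the entries of $\bm e$, $\bm s'$, $-\bm s$ and $\bm e'+\bm c_u$. In the first case take $g=e''+c_v$, $p=q$ and $S:=\Delta$. In the second take $g=X+e''+c_v$, $p=q/Q$ and $S:=Q\Delta$. The hypotheses of the theorem hold for a suitable constant $\beta$.

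For large $n$ the support of $\chi*\rho_v$ embeds into $\mathbb Z_q$. In the second case its translates by the elements of $\mathcal X$ are also disjoint. So in both cases the entropies of the $4l+1$ sources sum to $nH_W$, and $H(W)\leq nH_W$.

The coefficients of $g$ are independent with a common distribution $\omega$. By \eqref{eq:rho}, $\omega\leq1/S$ and $\omega$ is supported on $O(S)$ points. Hence $U:=-\log(S\omega(g_1))$ satisfies $U\geq0$ and $\mathbb Ee^U=O(1)$. The same holds for each factor with $1$ in place of $S$.

Fix $0<\varepsilon<\min\{H(\chi),\delta/(4l+1)\}$. Call a value of a source typical if its negative log-probability is within $\varepsilon n$ of the entropy of that source. The exponential moments above are bounded uniformly in $n$. By Chernoff's bound, all sources are therefore typical except with probability $e^{-\Omega(n)}$. In that event $P_W(W)\geq e^{-n(H_W+\delta)}$, since $P_W(W)$ is at least the product of the source probabilities.

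For the other direction let $\mathcal Z:=\{z:P_W(z)>e^{-n(H_W-\delta)}\}$, so that $|\mathcal Z|\leq e^{n(H_W-\delta)}$. Condition every source on being typical. The sources remain independent, and now
\begin{equation*}
\pi_0\leq2e^{-n(H(\chi)-\varepsilon)},\qquad\Pi\leq2e^{-nH_W+(4l+1)\varepsilon n}\enspace.
\end{equation*}
By Theorem~\ref{th:products}, the conditional probability of $W\in\mathcal Z$ is $e^{-\Omega(n)}$. This proves \eqref{eq:spectrum}.

Finally, $P^*(W)\leq P^*(g)\leq S^{-n}$ and $H_W-\log S=O(1)$. On the exceptional event in \eqref{eq:spectrum} we thus still have $-\log P_W(W)\geq nH_W-O(n)$. Taking expectations gives $H(W)\geq n(H_W-\delta)-o(n)$ for every $\delta>0$.
\end{IEEEproof}

\subsection{The capacity of the RLWE/MLWE channel}
\begin{Theorem}\label{th:capacity}
Under the assumptions of Section~\ref{subsec:assumptions}, let $\Delta=o(\min\{q,\sqrt n\})$. Suppose that
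\begin{equation*}
\text{(a) }Q=q,\quad\text{(b) }Q\Delta/q\to\infty,\quad\text{or}\quad\text{(c) }Q\Delta/q\to0.
\end{equation*}
With $H_0$ as in \eqref{eq:H0}, put $R^*:=\min\{\log Q,\log q-H_0\}$. Then
\begin{equation*}
C=nR^*+o(n)\enspace.
\end{equation*}
Furthermore, for every $\delta>0$ there is a $c>0$ such that for large $n$:
\begin{enumerate}
\item some code with $M\geq e^{n(R^*-\delta)}$ has $\mathrm{DFR}\leq e^{-cn}$;
\item every code with $M\geq e^{n(R^*+\delta)}$ has $\mathrm{DFR}\geq1-e^{-cn}$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
\emph{Converse.} We have $I(X;Y)\leq n\log Q$ and $I(X;Y)=H(Y)-H(Z)\leq n\log q-H(Z)$. Lemma~\ref{lem:spectrum} gives $C\leq nR^*+o(n)$.

A code with $M$ messages succeeds with probability at most $Q^n/M$, because there are only $Q^n$ inputs. Its decoding regions contain $q^n$ points in total, so the success probability is also at most
\begin{equation*}
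\Pr\big(P_Z(Z)>e^{-n(H_0-\delta/2)}\big)+\frac{q^n}{M}e^{-n(H_0-\delta/2)}\enspace.
\end{equation*}
These two bounds and \eqref{eq:spectrum} prove the second claim on codes.

\emph{Achievability.} By \eqref{eq:H0size}, for large $n$ we have $R^*=\log q-H_0$ in cases (a) and (b), and $R^*=\log Q$ in case (c). Let $X$ be uniform on $\mathcal X^n$. We claim that $H(Y)\geq n(R^*+H_0)-o(n)$, and that
\begin{equation}\label{eq:output}
-\log P_Y(Y)\geq n(R^*+H_0-\delta/4)
\end{equation}
except with probability $e^{-\Omega(n)}$.

In case (a), $Y$ is uniform. In case (c), the claim follows from Lemma~\ref{lem:spectrum}. In case (b) we have $\Delta\to\infty$. A cyclic interval of length $\Delta+1$ contains at most $(\Delta+2)Q/q+1$ points of $\mathcal X$. By \eqref{eq:rho}, a coefficient of $X+c_v$ takes each value with probability at most
\begin{equation*}
\frac{(\Delta+2)Q/q+1}{Q\Delta}=\frac{1+o(1)}{q}\enspace.
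\end{equation*}
Hence $P^*(Y)\leq P^*(X+c_v)\leq q^{-n}e^{o(n)}$, and the claim holds again.

It follows that $C\geq H(Y)-H(Z)\geq nR^*-o(n)$. By \eqref{eq:spectrum} and \eqref{eq:output}, the information density $\imath:=\log P_Z(Z)-\log P_Y(Y)$ is at least $n(R^*-\delta/2)$ except with probability $e^{-\Omega(n)}$. Shannon's random coding bound \cite{Shannon} provides a code with
\begin{equation*}
\mathrm{DFR}\leq\Pr(\imath\leq\log M+\delta n/4)+e^{-\delta n/4}\enspace.
\end{equation*}
Taking $M=\lceil e^{n(R^*-\delta)}\rceil$ proves the first claim on codes. If $R^*\leq\delta$, a single message suffices.
\end{IEEEproof}

In the channel of \cite{MPW} the decoder sees only $Y$. The owner of the key can also use $\bm s$ and $\bm e$, and this increases the capacity by their full entropy.

\begin{Corollary}\label{cor:key}
In case (a) of Theorem~\ref{th:capacity},
\begin{equation*}
\max_{P_X}I(X;Y,\bm s,\bm e)=n\big(\log q-H_0+2lH(\chi)\big)+o(n)\enspace,
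\end{equation*}
where $X$ is independent of the key.
\end{Corollary}
\begin{IEEEproof}
The left side equals $n\log q-H(Z|\bm s,\bm e)$. The conditional entropy lies between $H(Z)-2lnH(\chi)$ and $nH_0-2lnH(\chi)$. Now apply Lemma~\ref{lem:spectrum}.
\end{IEEEproof}

\subsection{Comparison with the marginalized channel}
The products in \eqref{eq:noise} have coefficients of order $\sqrt n$. The accuracy of the bound $C\geq\Cm$ depends on how $\Delta$ compares with this scale.

\begin{Theorem}\label{th:marginal}
Under the assumptions of Section~\ref{subsec:assumptions}, the following hold.
\begin{enumerate}
\item If $\Delta/\sqrt n\to\infty$, then $C=\Cm+o(n)$ for every $Q$.
\item For all $q,Q,\Delta$ we have $\Cm\leq n\log(1+O(q/\sqrt n))$.
\item If $Q=q$ and $\Delta=o(\min\{q,\sqrt n\})$, then
\begin{equation*}
C-\Cm\geq n\log\frac{\min\{q,\sqrt n\}}{\Delta}-O(n)\enspace.
\end{equation*}
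\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Since $\chi$ is symmetric, all coefficients of $Z$ have the same distribution $\psi$.

1) We have $C\geq\Cm$ by \cite{MPW}. Subadditivity of $H(Y)$ and the bound $H(Z)\geq n\log\Delta$ give
\begin{equation*}
C\leq\Cm+n\big(H(\psi)-\log\Delta\big)\enspace.
\end{equation*}
Before reduction modulo $q$, a coefficient of $Z$ is a coefficient of $c_v$ plus a variable $N$ with $\mathbb EN^2=O(n)$. Put $\tau:=(\Delta\sqrt n)^{1/2}$ and give $z\in\mathbb Z$ the weight $\exp(-(|z|-(\Delta+1)/2)_+/\tau)$. The weights sum to at most $\Delta+2\tau+4$. By Gibbs' inequality and \eqref{eq:rho},
\begin{equation*}
H(\psi)\leq\log(\Delta+2\tau+4)+\mathbb E|N|/\tau=\log\Delta+o(1)\enspace.
\end{equation*}

2) A product of two samples from $\chi$ takes the values $0$ and $1$ with positive probability. Its characteristic function thus has magnitude at most $e^{-ct^2}$ for $|t|\leq\pi$ and some $c>0$. A coefficient of $Z$ is a sum of $n$ independent products of this kind and an independent remainder. Fourier inversion gives
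\begin{equation*}
\max_z\psi(z)\leq\frac1q\sum_{j\in\mathbb Z}e^{-cn(2\pi j/q)^2}\leq\frac{1+O(q/\sqrt n)}{q}\enspace.
\end{equation*}
The claim follows from $\Cm\leq n(\log q-H(\psi))$.

3) Combine the second part with Theorem~\ref{th:capacity} and \eqref{eq:H0size}.
\end{IEEEproof}

The binary example in the introduction follows from the second part and case (c) of Theorem~\ref{th:capacity}.

\begin{Remark}
For the Kyber and NewHope parameters in \cite{MPW}, $\Delta$ exceeds $\sqrt n$ and $\log q-H_0$ is negative. Theorem~\ref{th:capacity} should not be used as an approximation for them.
\end{Remark}

\section{The optimal decryption failure rate}\label{sec:dfr}
The DFR estimates in \cite{MPW} assume independent coefficient failures. For the uncompressed channel, the strong converse lets us find the exponent of the best code without that assumption. For $0<\theta<1$ let $\chi_\theta$ be the distribution proportional to $\chi^\theta$, and let $D(\cdot\|\cdot)$ denote relative entropy.

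\begin{Theorem}\label{th:dfr}
Under the assumptions of Section~\ref{subsec:assumptions}, suppose that there is no compression, that $Q=q\to\infty$, and that $\chi$ is not uniform on its support. Fix $\theta\in[1/2,1)$ and put $N:=(4l+1)n$. The smallest DFR of a code with $M=\lceil q^ne^{-NH(\chi_\theta)}\rceil$ messages is
\begin{equation*}
\exp\big(-ND(\chi_\theta\|\chi)+o(n)\big)\enspace.
\end{equation*}
The upper bound holds for every $n$ without the $o(n)$ term.
\end{Theorem}
\begin{IEEEproof}
Put $\lambda:=1/\theta-1\in(0,1]$ and $A:=\sum_z\chi(z)^\theta$. Gallager's random coding bound \cite{Gallager}, applied to one block with uniform input, gives a code with
\begin{equation*}
\mathrm{DFR}\leq\Big(\frac{M-1}{q^n}\Big)^\lambda\Big(\sum_zP_Z(z)^\theta\Big)^{1+\lambda}\enspace.
\end{equation*}
The noise is a function of $N$ independent samples from $\chi$, and $t\mapsto t^\theta$ is subadditive. Hence $\sum_zP_Z(z)^\theta\leq A^N$. The upper bound now follows from the identity
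\begin{equation*}
\lambda H(\chi_\theta)-(1+\lambda)\log A=D(\chi_\theta\|\chi)\enspace.
\end{equation*}

For the lower bound we use the standard change of measure. Fix $\theta'\in(0,\theta)$ and $\varepsilon>0$. The distribution $\chi_{\theta'}$ satisfies the assumptions of Section~\ref{subsec:assumptions}. Since $\chi$ is not uniform, $H(\chi_{\theta'})>H(\chi_\theta)$. Take any code with $M$ messages and draw the $N$ samples from $\chi_{\theta'}$. The rate then exceeds $R^*$ by a constant, so by Theorem~\ref{th:capacity} decoding fails with probability $1-o(1)$.

By the law of large numbers, the log-likelihood ratio of these samples between $\chi_{\theta'}$ and $\chi$ is at most $N(D(\chi_{\theta'}\|\chi)+\varepsilon)$ with probability $1-o(1)$. Under $\chi$ the same code therefore has
\begin{equation*}
\mathrm{DFR}\geq(1-o(1))\,e^{-N(D(\chi_{\theta'}\|\chi)+\varepsilon)}\enspace.
\end{equation*}
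Letting $\varepsilon\to0$ and $\theta'\to\theta$ completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For a fixed rank and error distribution, and with compression in the range stated above, the noise of the RLWE/MLWE channel retains all but $o(n)$ of the entropy of its sources. This determines the capacity and gives a strong converse for the alphabets in Theorem~\ref{th:capacity}. For the uncompressed channel with the full alphabet it also gives the optimal failure exponent at high rates. When the compression step is much larger than $\sqrt n$, the bound of \cite{MPW} is tight instead.

We have not determined the capacity up to $o(n)$ when $\Delta$ is of the same order as $\min\{q,\sqrt n\}$. Equally spaced alphabets with $Q<q$ and spacing of order $\Delta$ are also outside Theorem~\ref{th:capacity}. Our $o(n)$ terms are not quantified. Finally, it is open whether a polynomial-time decoder can approach the rates found here.

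\appendix
We prove Lemma~\ref{lem:rm}. The variational argument is that of Regev and Stephens-Davidowitz \cite{RSD}. We combine it with Pisier's covering estimate.

Let $\gamma$ be the Gaussian measure on $\mathbb R^d$ with mean zero, covariance $s^2I$ and density $\varphi$. Let $B$ be the Euclidean unit ball. For every origin-symmetric convex body $V\subset\mathbb R^d$ the following results hold.
\begin{itemize}
\item Pisier's theorem \cite{Pisier}: there are an absolute constant $c_0$ and an invertible linear image $\tilde V$ of $V$ such that, for all $t\geq1$, at most $e^{c_0d/t}$ translates of $tB$ cover $\tilde V$, and at most $e^{c_0d/t}$ translates of $t\tilde V$ cover $B$.
\item The (B) theorem \cite{CFM}: for every symmetric matrix $S$, the function $\tau\mapsto\gamma(e^{\tau S}V)$ is log-concave.
\item Anderson's inequality \cite{Anderson}: $\gamma(V+y)\leq\gamma(V)$ for all $y$.
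\end{itemize}

\subsection{Choice of the Gaussian width}
We choose $s=s(\varepsilon)$ such that, in every dimension $d\geq1$, each such $V$ has a linear image $V_1$ of volume $1$ with
\begin{equation}\label{eq:position}
\gamma(V_1)\geq e^{-\varepsilon d}\enspace.
\end{equation}
Pisier's theorem with $t=1$ gives $\mathrm{vol}(\tilde V)\leq e^{c_0d}\mathrm{vol}(B)$. So $V_1:=\lambda\tilde V$ has volume $1$ for some $\lambda\geq c_1\sqrt d$, where $c_1>0$ is absolute. For $t>1$, the ball of radius $c_1\sqrt d/t$ is covered by at most $e^{c_0d/t}$ translates of $V_1$. If $s=c_1/t^2$, this ball has measure at least $1-t^{-2}$ by Markov's inequality. Anderson's inequality gives $\gamma(V_1)\geq(1-t^{-2})e^{-c_0d/t}$. A large $t=t(\varepsilon)$ yields \eqref{eq:position}.

\subsection{The Gaussian measure of the Voronoi cell}
Call a lattice admissible if all its sublattices have determinant at least $1$. Let $f(\Lat)$ be the Gaussian measure of the Voronoi cell $V$ of $\Lat$ within its span. The cell contains a shortest point of every coset of $\Lat$, so it has the largest measure among all fundamental domains. We show by induction on the rank $d$ that admissible lattices satisfy $f(\Lat)\geq e^{-\varepsilon d}$.

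Say that $\Lat$ splits if it has a sublattice $\Sub$ with $\det\Sub=1$ and $0<\rk\Sub<d$. Then $\Sub$ is primitive, and both $\Sub$ and $\Lat/\Sub$ are admissible. The product of their Voronoi cells is a fundamental domain of $\Lat$. By induction, $f(\Lat)\geq f(\Sub)f(\Lat/\Sub)\geq e^{-\varepsilon d}$.

Any admissible lattice can be shrunk until some non-zero sublattice has determinant $1$, and shrinking does not increase $f$. So it remains to treat admissible lattices of determinant $1$. They form a compact set by Mahler's criterion. For $\det T=1$ we have
\begin{equation}\label{eq:voronoi}
f(T\Lat)=\int_V\max_{y\in\Lat}\varphi\big(T(z+y)\big)\,dz\enspace,
\end{equation}
so $f$ is continuous. Let $\Lat$ minimize $f$ on this set. We may assume that $\Lat$ does not split. The determinants of its sublattices of intermediate rank are then at least some number greater than $1$. Hence $T\Lat$ is admissible for all $T$ of determinant $1$ near the identity.

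Take $T=e^{\tau S}$ with $S$ symmetric of trace zero. For $z$ in the interior of $V$ and sufficiently small $\tau$, the maximum in \eqref{eq:voronoi} is attained at $y=0$. The integrand is Lipschitz in $\tau\in[-1,1]$, uniformly in $z\in V$. By dominated convergence, $f(e^{\tau S}\Lat)$ is differentiable at $\tau=0$ and has the same derivative there as $\gamma(e^{\tau S}V)$. This derivative vanishes because $\Lat$ is a minimizer.

The (B) theorem now gives $\gamma(e^SV)\leq\gamma(V)$. By polar decomposition and rotation invariance, $V$ has the largest measure among its linear images of volume $1$. Thus \eqref{eq:position} gives $f(\Lat)\geq e^{-\varepsilon d}$, which completes the induction.

\subsection{Counting lattice points}
Let $\Lat$ be admissible. Since $V=-V$, we have $\gamma(V+y)\geq e^{-\|y\|^2/(2s^2)}\gamma(V)$. The translates of $V$ tile the space, so
\begin{equation*}
1=\sum_{y\in\Lat}\gamma(V+y)\geq|\Lat\cap\varrho B|\,e^{-\varrho^2/(2s^2)}e^{-\varepsilon d}\enspace.
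\end{equation*}
This proves Lemma~\ref{lem:rm} with $\kappa=1/(2s^2)$.\hfill$\blacksquare$

\end{document}
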